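# The Risk Difference of Bayesian Spectral Densities beyond the ARMA Model: A Sharp Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka and Komaki showed in the ARMA model that a superharmonic prior asymptotically improves the Bayesian spectral density based on the Jeffreys prior. They expected their argument to extend to general stationary Gaussian processes. We determine how far it extends, for identifiable models on a compact parameter set that are smooth in the parameter and have nonsingular information and exponentially integrable scores. Their formula for the risk difference holds whenever $\log S\in L^3$, without any continuity in the frequency. This condition cannot be weakened to integrability of $\Psi(|\log S|)$ for any increasing $\Psi(t)=o(t^3)$. For each such $\Psi$ we construct a one-parameter model with infinitely differentiable spectral densities in which the formula fails. There the normalized risk difference of two smooth priors has upper limit $+\infty$ and lower limit $-\infty$ at every interior point where their ratio has a nonzero derivative.

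## I. INTRODUCTION

Let us consider the choice of a noninformative prior for prediction. In the i.i.d. case, Komaki [1] showed that the Jeffreys prior is improved at second order when it is multiplied by a positive superharmonic function on the model manifold. Tanaka and Komaki [2] obtained the same conclusion for spectral densities in the ARMA model. The ARMA structure enters their argument through a formula for traces of Toeplitz matrices, and they remarked that almost all of the argument should remain true for general stationary Gaussian processes.

In the present paper we find the range of validity of this remark. Under regularity conditions in the parameter, long memory and irregular dependence on the frequency cause no difficulty. The obstruction comes from frequencies where the spectral density is very small, and the critical condition is $\log S\in L^3$.

### A. General setting

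Write $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F\,d\omega$, and let $T_n(F)$ be the $n\times n$ matrix with entries $\langle Fe^{\mathrm i(s-t)\omega}\rangle$. Given spectral densities $\{S_\theta:\theta\in\Theta\subset\mathbf R^d\}$, we observe $X\sim N(0,\Sigma_\theta)$ with $\Sigma_\theta=T_n(S_\theta)$. The loss, introduced in [3], and the Fisher metric are

$$
D(S\|\hat S)=\frac12\Big\langle \frac S{\hat S}-1-\log\frac S{\hat S}\Big\rangle,\qquad
g_{ij}=\frac12\langle\partial_i\log S_\theta\,\partial_j\log S_\theta\rangle .
$$

### B. Bayesian framework

For a prior $f$, the Bayesian spectral density is $S_f=\int S_\theta f(\theta|X)\,d\theta$. Its risk at $\theta_0$ is $R_n(f)=E_{\theta_0}D(S_{\theta_0}\|S_f)$. Let $\pi_J=\sqrt{\det g}$ be the Jeffreys prior and $\Delta$ the Laplace–Beltrami operator of $g$. The principal term found in [2] is

$$
\lim_{n\to\infty}n^2\{R_n(\pi_J)-R_n(\pi_Jh)\}=\frac12|\nabla\log h|^2-\frac{\Delta h}{h}.\tag{1}
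$$

We work on a compact parameter set, under assumptions (A1) and (A2) of Section II. These require smoothness in $\theta$, exponentially integrable scores, identifiability and $g>0$. We obtain three results.

1. If $\log S_\theta\in L^3$, then (1) holds at interior points for smooth positive $h$ (Theorem 1).
2. No weaker condition of the form $\langle\Psi(|\log S_\theta|)\rangle<\infty$, with $\Psi$ increasing and $\Psi(t)=o(t^3)$, suffices. In our example the autocovariances decay faster than any power, and the first-order risk is the usual one. Nevertheless, a certain strictly superharmonic prior loses to the Jeffreys prior at every interior point, for infinitely many $n$ (Theorem 2).
3. For the underlying trace formula with $m\ge2$ score factors, $\log S\in L^m$ is sufficient and is sharp in the same sense (Lemma 2 and Proposition 2). In particular, the sharp exponent for Whittle's formula for the Fisher information is $2$.

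### C. Earlier work

Superharmonic priors were constructed for real autoregressive models in [4, 5] and for complex ones in [6]. Choi and Mullhaupt [7] constructed them for Kähler ARFIMA models, taking the risk formula from the i.i.d. theory.

The trace formula used in [2] is Lemma 4.1.2 of [8]. Dahlhaus [9] and Lieberman, Rosemarin and Rousseau [10] proved versions for long memory; see [11] for a survey of trace problems. These versions underlie the local asymptotic normality theorems of [12, 13]. Philippe and Rousseau [14] expanded the posterior under long memory. This line of work assumes power-law behavior at the origin and differentiability in $\omega$ elsewhere. We assume neither. On the other hand, the trace theorem of [10] permits some power singularities of the scores, which we exclude. We do not know of an earlier sharp condition for (1) or for the trace formula with inverses.

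The treatment of bounded symbols in Lemma 2 is in the spirit of the theory of locally Toeplitz sequences [15]. Localization by Hellinger affinities follows [16], and the finite-rank argument in Appendix A is familiar from orthogonal polynomials [17]. The additional ingredients are the uniform integrability in Lemma 1, a risk expansion that tolerates divergent traces, and the example.

### D. Construction

Section II proves the trace formula, and Section III localizes the Bayesian spectral density. Section IV expresses the risk difference through the exact Fisher information and its derivative. Section V derives both theorems from that expression. The details of the example are in the appendices.

## II. PRELIMINARY

### A. Notation and assumption

Spectral densities and scores are real and even in $\omega$. We use the summation convention for tensor indices. The constants $C,c>0$ do not depend on $n$. The set $\Theta$ is a compact subset of a connected open set $\Theta'\subset\mathbf R^d$.

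**(A1)** For almost every $\omega$, the function $\theta\mapsto S_\theta(\omega)$ is positive and $C^4$ on $\Theta'$. There are an even function $U(\omega)\ge1$ and $\kappa>0$ such that

$$
|\partial^\alpha\log S_\theta|\le U^{|\alpha|}\quad(1\le|\alpha|\le4),\qquad
\sup_{\theta\in\Theta'}\langle(1+S_\theta)e^{\kappa U}\rangle<\infty .
$$

**(A2)** Distinct points of $\Theta$ give distinct elements of $L^1$, and $g$ is positive definite on $\Theta$.

**(I$_a$)** $\langle|\log S_\theta|^a\rangle<\infty$.

Two points of $\Theta$ can be joined, within a fixed compact subset of $\Theta'$, by a path of length at most $C|\theta-\theta'|$. Hence

$$
|\log S_\theta-\log S_{\theta'}|\le C|\theta-\theta'|U.\tag{2}
$$

If (I$_a$) holds at one point, it holds locally uniformly on $\Theta'$.

For a family $S_0e^{\theta u}$, (A1) holds near $\theta=0$ exactly when the nearby members are integrable and have finite divergence from $S_0$. ARFIMA models satisfy (A1) with $U=C(1+|\log|\omega||)$ on relatively compact parameter domains, and they satisfy (I$_a$) for every $a$.

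The true parameter $\theta_0$ is an interior point of $\Theta$. A *prior* is a nonnegative integrable function on $\Theta$ that is positive and $C^3$ near $\theta_0$.

Put $s_i=\partial_iS/S$, $s_{ij}=\partial_i\partial_jS/S$, and so on. For a fixed $S$, put

$$
T=T_n(S),\qquad [F]=T^{-1/2}T_n(SF)T^{-1/2}.
$$

Let $\mathcal P_n$ be the span of $1,e^{\mathrm i\omega},\dots,e^{\mathrm i(n-1)\omega}$. Then $[F]$ is the compression of multiplication by $F$ to $\mathcal P_n\subset L^2(S\,d\omega/2\pi)$. In particular, for each unit vector $x$ there is a probability measure $\mu_x$ such that $x'[F]x=\int F\,d\mu_x$ for all $F$.

The exact Fisher information per observation, $G=G_n(\theta)$, satisfies

$$
G_{ij}=\frac1{2n}\mathrm{Tr}([s_i][s_j]),\qquad
\partial_mG_{ij}=\frac1{2n}\mathrm{Tr}\big([s_{im}][s_j]+[s_i][s_{jm}]-2[s_i][s_j][s_m]\big).\tag{3}
$$

A *product of weight $j$* is a matrix $\Pi=[F_1]\cdots[F_r]$ with $|F_l|\le CU^{j_l}$, where the $j_l$ are positive integers with sum $j$.

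### B. Singular values of Toeplitz products

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, extended by zeros, and let $\|A\|_p$ be the Schatten norm. We use the standard inequalities [18]

$$
\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B),\qquad
\sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B).
$$

We also use $\sigma_i(A)\le\|A\|_1/i$ and $\|T_n(F)\|_1\le n\langle|F|\rangle$.

We say that $A$ is *dominated by* $(b_i)$ if $\sigma_{N(i-1)+1}(A)\le Cb_i$ for all $i$, with constants $N$ and $C$. This relation respects sums and products, and it implies $\|A\|_p\le C\|b\|_{\ell^p}$.

**Lemma 1.** *Let $a\ge1$, $\log S\in L^a$ and $\langle(1+S)e^{\kappa U}\rangle<\infty$. Put*

$$
y_i=1+\log(n/i)+\log_+\sigma_i(T^{-1}),\qquad 1\le i\le n .
$$

*(a) We have $\sum_iy_i^a\le Cn$ and $\displaystyle\lim_{K\to\infty}\sup_n n^{-1}\sum_{i:\,y_i>K}y_i^a=0$.*

*(b) For every matrix $A$, $\sigma_{3i-2}(T^{-1/2}AT^{-1/2})\le e^{y_i}\|A\|_1/n$.*

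*(c) A product $\Pi$ of weight $j$ is dominated by $(y_i^j)$, and*

$$
\|\Pi\|_p\le C\max(n^{1/p},n^{j/a}),\qquad 1\le p\le\infty.\tag{4}
$$

*The constant in (4) depends on $S$ only through bounds on $\langle|\log S|^a\rangle$ and $\langle Se^{\kappa U}\rangle$.*

*Proof.* (a) The eigenvalues of $T$ are $\langle S|p_i|^2\rangle$, where the $p_i$ form an orthonormal basis of $\mathcal P_n$ for $d\omega/2\pi$. Since $\sum_i|p_i|^2=n$, Jensen's inequality gives $n^{-1}\mathrm{Tr}\,\Phi(T)\le\langle\Phi(S)\rangle$ for convex $\Phi$. Take $\Phi(x)=(\log(1/x)-K)_+^a$ with $K\ge0$. This proves both assertions for the last term of $y_i$. The term $\log(n/i)$ is handled by comparison with $\log(1/t)$ on $(0,1)$.

(b) The left side is at most $\sigma_i(T^{-1})\|A\|_1/i$.

(c) By (b), $\sigma_{3i-2}([e^{\kappa U}])\le Ce^{y_i}$. Thus $\int e^{\kappa U}d\mu_x\le Ce^{y_i}$ for the unit vectors $x$ of a subspace of codimension at most $3i-3$. The function $t\mapsto\log^j(e^jt)$ is increasing and concave for $t\ge1$. Jensen's inequality therefore gives $\int U^jd\mu_x\le Cy_i^j$ on that subspace.

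If $|F|\le CU^j$, the min–max principle applied to $\pm[F]$ gives $\sigma_{6i-5}([F])\le Cy_i^j$. The assertion for products follows, and (a) gives (4). *Q.E.D.*

### C. Trace formula

We use Szegő's theorem [19]: if $S$ and $\log S$ are integrable, then $n^{-1}\log\det T_n(S)\to\langle\log S\rangle$.

**Lemma 2.** *Under the assumptions of Lemma 1,*

$$
\frac1n\mathrm{Tr}([F_1]\cdots[F_r])\longrightarrow\langle F_1\cdots F_r\rangle
$$

*if all $F_l$ are bounded, or if the product has weight $j\le a$.*

*Proof.* For $H\in L^1$ and bounded $F$ we have $\|T_n(H)T_n(F)-T_n(HF)\|_1=o(n)$. Indeed, when $H$ is a trigonometric polynomial the difference has bounded norm and a bounded number of nonzero rows. The general case follows by approximation in $L^1$.

Let $F_1,F_2$ be bounded. Then $A=T_n(SF_2)-TT_n(F_2)$ and $A'=T_n(SF_1)T_n(F_2)-T_n(SF_1F_2)$ have trace norm $o(n)$, and

$$
[F_1][F_2]-[F_1F_2]=[F_1]T^{-1/2}AT^{-1/2}+T^{-1/2}A'T^{-1/2}.
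$$

This matrix is dominated by $\min(1,o(1)e^{y_i})$, so its trace norm is $o(n)$. It is therefore enough to treat one bounded factor. Jensen's inequality in an eigenbasis of $[e^{\pm F}]$ gives

$$
\pm\mathrm{Tr}[F]\le\log\det[e^{\pm F}]=\log\det T_n(Se^{\pm F})-\log\det T_n(S).\tag{5}
$$

Szegő's theorem now yields $n^{-1}\mathrm{Tr}[F]\to\langle F\rangle$.

In the unbounded case, let $F_l^K$ be $F_l$ clipped to $[-K,K]$, and let $\Pi^K$ be the corresponding product. Put $\eta_K=\max_l\langle S|F_l-F_l^K|\rangle$, which tends to zero. By Lemma 1(b) and (c), $\Pi-\Pi^K$ is dominated by $y_i^j\min(1,\eta_Ke^{y_i})$, with constants independent of $K$. Since $j\le a$, Lemma 1(a) gives $\sup_nn^{-1}\|\Pi-\Pi^K\|_1\to0$ as $K\to\infty$. The integrals converge by dominated convergence. *Q.E.D.*

By (3), condition (I$_2$) implies $G_n\to g$, and (I$_3$) implies also $\partial G_n\to\partial g$.

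## III. LOCALIZATION OF THE BAYESIAN SPECTRAL DENSITY

In this section and the next, we assume (A1), (A2) and (I$_a$) with $8/3<a\le3$. We write $S_0=S_{\theta_0}$ and $E=E_{\theta_0}$. The likelihood ratio of $\theta$ to $\theta_0$ is denoted by $L_\theta$. Brackets are formed with $S_0$ unless we say otherwise. A sequence is *negligible* if it is $O(n^{-r})$ for every $r$.

By (4), applied along a path from $\theta$ to $\theta'$,

$$
\Sigma_\theta\le\exp(Cn^{1/a}|\theta-\theta'|)\,\Sigma_{\theta'},\qquad\theta,\theta'\in\Theta.\tag{6}
$$

### A. Hellinger affinity

**Lemma 3.** *For all large $n$ and all $\theta\in\Theta$, $EL_\theta^{1/2}\le\exp(-cn|\theta-\theta_0|^2)$.*

*Proof.* Put $t=|\theta-\theta_0|>0$ and $F_\theta=(S_\theta/S_0-1)/t$. Let $\mu_i$ be the eigenvalues of $[S_\theta/S_0]=I+t[F_\theta]$. Then

$$
-\log EL_\theta^{1/2}=\frac12\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big)\ge c\sum_i\min\{t^2\sigma_i([F_\theta])^2,1\}.\tag{7}
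$$

Since $t$ is bounded, it suffices to find $\eta>0$ such that $\sigma_{\lceil\eta n\rceil}([F_\theta])\ge\eta$ for all $\theta\neq\theta_0$ and all large $n$.

Suppose that there is no such $\eta$. Then, along a subsequence, there are $\theta_n$ with $\sigma_{\lceil\eta n\rceil}([F_{\theta_n}])\to0$ for every $\eta>0$. By (A1), the map $\theta\mapsto S_\theta$ is $C^1$ into $L^1$. By compactness we may thus assume that $F_{\theta_n}\to F$ in $L^1(S_0\,d\omega)$. Here $F$ is either some $F_\theta$ or the derivative of $\log S$ in a unit direction. By (A2), $F\ne0$.

Choose $b,\eta>0$ such that $|F|>2b$ on a set of normalized measure greater than $5\eta$. Put $i=\lceil\eta n\rceil$. By Lemma 2, the eigenvalue distribution of $[F^K]$ converges to the distribution of $F^K$. So, for each $K>2b$, we have $\sigma_{4i-3}([F^K])\ge2b$ for large $n$.

Lemma 1(a) bounds $y_i$ by a constant depending on $\eta$. By Lemma 1(b), we can therefore fix $K$ so large that $\sigma_{3i-2}([F_{\theta_n}-F^K])<b$ for large $n$. It follows that $\sigma_i([F_{\theta_n}])\ge b$, a contradiction. *Q.E.D.*

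### B. Truncation of the posterior and of the frequencies

Put $\delta=n^{-1/2}$, $\rho=\log^2n$, and

$$
B=\{|\theta-\theta_0|\le\delta\rho\},\qquad\Omega=\{\omega:U\le(8/\kappa)\log n\}.
$$

Let $\tilde E$ denote expectation under the posterior conditioned on $B$. Define

$$
Y=\tilde E\frac{S_\theta}{S_0}-1,\qquad
\Lambda(y)=\frac1{1+y}-1+\log(1+y),\qquad
\tilde D_f=\frac12\langle1_\Omega\Lambda(Y)\rangle .
$$

By (2), $|Y|\le C\delta\log^3n$ on $\Omega$, whatever the data are.

**Lemma 4.** *For every prior $f$, $R_n(f)=E\tilde D_f+O(n^{-4})$.*

*Proof.* Cover $\Theta\setminus B$ by $O(n^{2d})$ subsets of diameter at most $n^{-2}$. Fix a point $\theta'$ in one of them. By (6), every sampling density indexed by that subset is at most a constant times the density of $N(0,e^{1/n}\Sigma_{\theta'})$. By the equality in (7), the factor $e^{1/n}$ changes the affinity by a bounded factor. Lemma 3 therefore gives

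$$
E\sup_{\theta\in\Theta\setminus B}L_\theta^{1/2}\le Cn^{2d}e^{-c\log^4n}.
$$

Let $B_0=\{|\theta-\theta_0|\le n^{-2}\}$ and $\bar L=\int_{B_0}L_\theta f\big/\int_{B_0}f$. On $B_0$ we have $\mu_i=1+O(1/n)$. For fixed $r>0$ and large $n$, it follows that

$$
EL_\theta^{-r}=\prod_i\mu_i^{r/2}\{1+r(1-\mu_i^{-1})\}^{-1/2}\le C_r .
$$

By convexity, $E\bar L^{-r}\le C_r$. Markov's inequality now gives an event $\mathcal E$, whose complement has negligible probability, on which the posterior mass $f(B^c|X)$ is at most $e^{-\log^3n}$.

We next bound the loss off $\mathcal E$. By (2),

$$
e^{-CU}\le S_f/S_0\le e^{CU},\qquad S_f/S_0\ge f(B_0|X)\,e^{-CU/n^2}.
$$

A weighted geometric mean of the two lower bounds gives $S_0/S_f\le e^{\kappa U}f(B_0|X)^{-s}$ for some fixed $s<1$ and large $n$. Hence $D(S_0\|S_f)\le Cf(B_0|X)^{-s}$. Moreover,

$$
f(B_0|X)^{-1}\le Cn^{2d}\,\bar L^{-1}\int L_\theta f,\qquad E\int L_\theta f=\int f .
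$$

Hölder's inequality gives $Ef(B_0|X)^{-s'}\le Cn^{2d}$ for every fixed $s'\in(s,1)$. The loss therefore has a polynomially bounded moment of order greater than one, and its expectation on $\mathcal E^c$ is negligible. The same is true of the bounded variable $\tilde D_f$.

On $\mathcal E$ we have $S_f/S_0\ge\frac12e^{-\kappa U/2}$, so the integrand of the loss is at most $Ce^{\kappa U/2}$. Its integral over $\Omega^c$ is $O(n^{-4})$. On $\Omega$ we have $S_\theta/S_0\le n^C$ for all $\theta\in\Theta$, so conditioning on $B$ changes $S_f/S_0$ by a negligible amount. *Q.E.D.*

## IV. ASYMPTOTIC EXPANSION OF THE RISK DIFFERENCE

When $a<3$, traces of weight three may diverge. We therefore keep the exact information $G$ in the expansion. Put $\varepsilon=n^{1/a-1/2}$. The restriction $8/3<a\le3$ gives

$$
\delta\le\varepsilon^3,\qquad\varepsilon^4\le n^{-c}\delta.\tag{8}
$$

We write $A=O_\prec(b_n)$ if the probability of $|A|>n^\eta b_n$ is negligible for every $\eta>0$. All remainders below have polynomially bounded second moments, so their expectations are $O(n^\eta b_n)$.

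Let $f_0,f_1$ be priors. On $B$, put $\psi=\log(f_1/f_0)$ and $f_t=f_0e^{t\psi}$ for $0\le t\le1$. At $\theta_0$, put

$$
\psi_i=\partial_i\psi,\qquad\psi_{ij}=\partial_i\partial_j\psi,\qquad p_i=\partial_i\log f_t,\qquad b^i=G^{ij}\psi_j .
$$

The estimates below are uniform in $t$ and in $\omega\in\Omega$.

### A. Expansion of the posterior

Let $l_n$ be the log likelihood. Its derivatives of order $j$ at $\theta$ are linear combinations of terms $\mathrm{Tr}\,\Pi$ and $\xi'\Pi\xi$. Here $\xi=\Sigma_\theta^{-1/2}X$, and $\Pi$ is a product of weight $j$ formed with $S_\theta$. For $\theta\in B$, the covariance of $\xi$ is at most $2I$ by (6). For $r\geq 2$, the $L^r$ norm of such a quadratic form is thus at most $Cr\|\Pi\|_1$. After centering, it is at most $Cr\|\Pi\|_2$.

Write $\theta=\theta_0+\delta v$, and define at $\theta_0$

$$
Z_j=\delta\,\partial_jl_n,\qquad W_{jk}=\delta^2\partial_j\partial_kl_n+G_{jk},\qquad H_{jkm}=\delta^3\partial_j\partial_k\partial_ml_n .
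$$

The variables $Z$ and $W$ are centered. By (4), $W=O_\prec(\varepsilon^2)$ and $H=O_\prec(\varepsilon^3)$. Also, $|Z|\le\log^{3/2}n$ outside an event of negligible probability.

The fourth derivatives in $v$ have $L^r$ norms $O(\varepsilon^4)$ at each point of the ball $|v|\le\rho$. Morrey's inequality with exponent $r>d$ shows that the third derivatives vary by $O_\prec(\varepsilon^4)$ over this ball. Consequently, the conditioned posterior density is proportional to

$$
\exp\Big\{Z_jv^j-\frac12G_{jk}v^jv^k\Big\}\{1+\Phi(v)+O_\prec(\varepsilon^4)\},
$$

uniformly on the ball, where

$$
\Phi(v)=\frac12W_{jk}v^jv^k+\frac16H_{jkm}v^jv^kv^m+\delta p_jv^j=O_\prec(\varepsilon^2).
$$

Put $z^i=G^{ij}Z_j$. Since $G\to g>0$, the law $N(z,G^{-1})$ has negligible mass outside the ball when $|Z|\le\log^{3/2}n$. Gaussian integration by parts then gives the posterior mean $\bar v$ and covariance $V$:

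$$
\begin{aligned}
\bar v^l&=z^l+G^{lj}\Big\{W_{jk}z^k+\frac12H_{jkm}(z^kz^m+G^{km})+\delta p_j\Big\}+O_\prec(\varepsilon^4),\\
V^{ij}\psi_j&=b^i+G^{ik}b^j(W_{jk}+H_{jkm}z^m)+O_\prec(\varepsilon^4).
\end{aligned}\tag{9}
$$

Posterior moments of any fixed order agree with those of $N(z,G^{-1})$ up to $O_\prec(\varepsilon^2)$.

### B. Evaluation of the expectations

We have $Ez^i=0$ and $Ez^iz^j=G^{ij}$ exactly. Differentiating the identity $E_\theta\,\partial_j\partial_kl_n=-nG_{jk}$ gives

$$
EH_{jkm}+E(W_{jk}Z_m)=-\delta\,\partial_mG_{jk}.
$$

The third joint cumulant of $H_{jkm}$ and two components of $Z$ is $\delta^5$ times a combination of traces of weight five. By (4), it is $O(\varepsilon^5)$. Thus $E(H_{jkm}z^rz^s)=G^{rs}EH_{jkm}+O(\varepsilon^5)$. Multiplying the two lines of (9) and using (8), we obtain

$$
E(\bar v^lV^{ij}\psi_j)=\delta\Big\{b^iG^{lj}p_j-(b^iG^{lj}G^{km}+b^jG^{ik}G^{lm})\partial_mG_{jk}\Big\}+o(\delta).\tag{10}
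$$

### C. Variation of the loss

The derivative $\partial_tY$ is the conditioned posterior covariance of $S_\theta/S_0$ and $\psi$. Since $U\le C\log n$ on $\Omega$, Taylor expansion gives

$$
\begin{aligned}
Y&=\delta s_l\bar v^l+\frac{\delta^2}2s_{jk}(z^jz^k+G^{jk})+O_\prec(\delta^2\varepsilon^2),\\
\partial_tY&=\delta^2s_iV^{ij}\psi_j+\delta^3(s_iG^{ij}\psi_{jk}z^k+s_{ik}b^iz^k)+O_\prec(\delta^3\varepsilon^2).
\end{aligned}
$$

Using $\Lambda'(y)=y-2y^2+O(y^3)$, we find

$$
\begin{aligned}
\Lambda'(Y)\partial_tY={}&\delta^3s_is_l\,\bar v^lV^{ij}\psi_j
+\delta^4\Big\{\frac12s_is_{jk}b^i(z^jz^k+G^{jk})+s_is_lG^{ij}\psi_{jk}z^kz^l\\
&\quad+s_js_{ik}b^iz^jz^k-2s_is_js_kb^iz^jz^k\Big\}+O_\prec(\delta^4\varepsilon^2).
\end{aligned}
$$

We take expectations, insert (10), and integrate over $\Omega$. Extending the integrals of the score products to the whole circle costs $O(n^{-4})$. Since $\partial_kg_{ij}=\frac12\langle s_is_{jk}+s_js_{ik}-2s_is_js_k\rangle$, the result is

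$$
\begin{aligned}
n^2\partial_tE\tilde D_{f_t}={}&g_{il}(b^iG^{lj}p_j+G^{ij}G^{lk}\psi_{jk})+b^iG^{jk}\partial_kg_{ij}\\
&-g_{il}(b^iG^{lj}G^{km}+b^jG^{ik}G^{lm})\partial_mG_{jk}+o(1).
\end{aligned}
$$

In the first line we may replace $G$ by its limit $g$. Similarly, $\Lambda(y)=y^2/2+O(y^3)$ gives $nE\tilde D_f\to d/2$. Integration in $t$ and Lemma 4 prove the following proposition.

**Proposition 1.** *Assume (A1), (A2) and (I$_a$) for some $a>8/3$. For any priors $f_0,f_1$, we have $nR_n(f_0)\to d/2$ and*

$$
\begin{aligned}
n^2\{R_n(f_1)-R_n(f_0)\}={}&g^{ij}\big(\psi_{ij}+\psi_i\,\partial_j\log\sqrt{f_0f_1}\big)+g^{il}g^{jk}\psi_l\,\partial_kg_{ij}\\
&-g_{il}(b^iG^{lj}G^{km}+b^jG^{ik}G^{lm})\,\partial_mG_{jk}+o(1).
\end{aligned}\tag{11}
$$

## V. COMPARISON BETWEEN $S_{\pi_J}$ AND $S_f$

### A. The case $\log S\in L^3$

Under (I$_3$), Lemma 2 gives $\partial G\to\partial g$. The second line of (11) then tends to $-2g^{il}g^{jk}\psi_l\partial_kg_{ij}$. For $f_0=\pi_J$ and $f_1=\pi_Jh$, the right side of (11) tends to

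$$
\partial_i(g^{ij}\psi_j)+g^{ij}\psi_i\,\partial_j\log\pi_J+\frac12|\nabla\psi|^2
=\Delta\psi+\frac12|\nabla\psi|^2=\frac{\Delta h}h-\frac12|\nabla\log h|^2 .
$$

We have proved the first theorem.

**Theorem 1.** *Assume (A1), (A2) and $\log S_\theta\in L^3$. Then (1) holds at every interior point $\theta_0$ of the compact set $\Theta$, for every prior $\pi_Jh$. In particular, if $\Delta h\le0$, the limit is nonnegative, and it is positive unless both $\nabla h$ and $\Delta h$ vanish at $\theta_0$.*

### B. Construction of an example

For $d=1$, write $s^{(j)}=\partial_\theta^jS/S$. Fix an integer $m\ge2$ and a nonnegative increasing function $\Psi(t)=o(t^m)$. Let $Q_n(\theta)$ be one of the following quantities, with brackets formed with $S_\theta$:

$$
\text{(I)}\ \ \frac1n\mathrm{Tr}([s^{(1)}]^m),\qquad\quad
\text{(II)}\ \ G_n'=\frac1n\mathrm{Tr}\big([s^{(1)}][s^{(2)}]-[s^{(1)}]^3\big)\quad(m=3).
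$$

The idea is to lower the spectral density by a factor $e^{-CM}$ on an interval of length about $\ell$, and to place very thin spikes there. The spikes have almost no Lebesgue measure, so they hardly affect $g$. However, a sample too short to resolve them sees their local average. The logarithm of this average has a kink in $\theta$, which contributes about $\ell M^3$ to $G_n'$. Using spikes at many scales makes the kink pass through every parameter value as $n$ increases.

Call a model $S_\theta=e^{\phi+\theta u}$, $|\theta|\le2$, *of type $q$* if the functions $u$ and $\phi-2q\log|1-e^{\mathrm i\omega}|$ are smooth, even and periodic, and $u$ vanishes near $\omega=0$.

**Lemma 5.** *Let $S$ be of type $q\ge2$, and let $\tau\in\{1,-1\}$, $L\ge1$ and $\eta>0$. There are a model $S^*_\theta=e^{\phi^*+\theta u^*}$ of type $q+1$ and a finite set $\mathcal N$ of integers larger than $L$ with the following properties.*

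*(i) $S^*=S$ for $\eta\le|\omega|\le\pi$, and $S^*-S$ has $C^q$ norm at most $\eta$ in $(\omega,\theta)$.*

*(ii) Each of $\langle e^{|u|}\rangle$ and $\langle\Psi(|\phi|+2|u|)\rangle$ increases by at most $\eta$.*

*(iii) $\max_{n\in\mathcal N}\tau^mQ_n^*(\theta)\ge L$ for every $|\theta|\le1$.*

The proof is in Appendix B.

**Proposition 2.** *For each choice of $m$, $\Psi$ and $Q_n$ above, there is a model $S_\theta=e^{\phi+\theta u}$ on $\Theta=[-1,1]$ with the following properties. It satisfies (A1), (A2), and (I$_a$) for every $a<m$. It is $C^\infty$ in $(\omega,\theta)$ and positive except at $\omega=0$. It satisfies $\sup_\theta\langle\Psi(|\log S_\theta|)\rangle<\infty$. Finally,*

$$
\limsup_{n\to\infty}\tau^mQ_n(\theta)=+\infty\qquad\text{for every }\theta\in\Theta\text{ and }\tau=\pm1 .
$$

*Proof.* Add $t^m/\log(e+t)$ to $\Psi$, so that (I$_a$) for $a<m$ will follow from the bound on $\Psi$. Start with a model of type 2 in which $u$ does not vanish identically on $1\le|\omega|\le\pi$. For $q=2,3,\dots$, apply Lemma 5 with $\tau=(-1)^q$, $L=q$ and $\eta=\eta_q\le2^{-q}$.

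For fixed $n$, the quantity $Q_n$ is a continuous function of the positive definite matrix $\Sigma_\theta$ and its first two derivatives. We can therefore choose the $\eta_q$ successively so small that, after each step, all later steps together change $Q_n(\theta)$ by at most one. This holds for all $|\theta|\le1$ and all $n$ in the finite set produced at that step.

By (i), the models converge in every $C^r$ norm, and they are eventually constant at each $\omega\ne0$. The limit thus has the stated form and smoothness. By (ii) and Fatou's lemma, $\langle e^{|u|}\rangle$ and $\langle\Psi(|\phi|+2|u|)\rangle$ are finite. Hence (A1) holds on $\Theta'=(-2,2)$ with $U=1+|u|$ and $\kappa=1$. Assumption (A2) holds because $u\neq0$. The last assertion follows from (iii). *Q.E.D.*

Choice (I) shows that the exponent in Lemma 2 is sharp, since $\langle|u|^m\rangle$ is finite. For $m=2$ it gives a purely nondeterministic model with smooth spectral densities for which $g$ is finite but $G_n(\theta)$ is unbounded at every $\theta$.

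### C. Failure of the comparison below $L^3$

Take choice (II) in Proposition 2. The metric $g=\langle u^2\rangle/2$ is constant, so $\pi_J$ is uniform. Proposition 1 applies and reduces to

$$
n^2\{R_n(f_0)-R_n(f_1)\}=2g\,G_n^{-3}\,G_n'\,\psi'+O(1).
$$

Here $G_n\to g>0$, while $G_n'$ is unbounded in both directions. This proves the second theorem.

**Theorem 2.** *Let $\Psi$ be nonnegative and increasing, with $\Psi(t)=o(t^3)$. There is a model on $\Theta=[-1,1]$, infinitely differentiable in $(\omega,\theta)$, that satisfies (A1), (A2) and $\sup_\theta\langle\Psi(|\log S_\theta|)\rangle<\infty$ and has the following properties at every $\theta_0\in(-1,1)$.*

*(a) $G_n\to g$, and $nR_n(f)\to1/2$ for every prior $f$.*

*(b) For any priors $f_0,f_1$ with $(f_1/f_0)'(\theta_0)\ne0$,*

$$
\limsup_{n\to\infty}n^2\{R_n(f_0)-R_n(f_1)\}=+\infty,\qquad
\liminf_{n\to\infty}n^2\{R_n(f_0)-R_n(f_1)\}=-\infty .
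$$

For instance, $h(\theta)=\sqrt{2+\theta}$ is positive and strictly superharmonic in this model, so (1) would give a positive gain everywhere. In fact, at every interior point, the Jeffreys prior has smaller risk than $\pi_Jh$ for infinitely many $n$. More generally, no positive $C^3$ prior asymptotically dominates another one that is not proportional to it.

## VI. SUMMARY

Under (A1) and (A2), on a compact parameter set, the Tanaka–Komaki formula holds for every stationary Gaussian model with $\log S\in L^3$. It can fail at every interior point under any weaker condition $\Psi(|\log S|)\in L^1$ with $\Psi(t)=o(t^3)$, even for smooth spectral densities. The reason is that the first-order risk is governed by the exact Fisher information, whereas the comparison of priors involves its derivative. Convergence of these two quantities has the sharp exponents $2$ and $3$, respectively.

The sharpness concerns conditions on the size of $\log S$; an individual model outside $L^3$ may still satisfy (1). We have not treated noncompact parameter sets or the rate of convergence in (1).

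## APPENDIX A: A QUANTITATIVE TRACE FORMULA

We use the strong Szegő theorem in its monotone form [19]. For real $\phi\in C^2$ and every $n$,

$$
0\le\log\det T_n(e^\phi)-n\langle\phi\rangle\le\sum_{s\ge1}s|\hat\phi_s|^2.\tag{12}
$$

We also use an elementary fact. If $r$ self-adjoint matrices are replaced by their compressions to a subspace of codimension $k$, their product changes by a matrix of rank at most $2rk$. Hence

$$
|\text{change in the trace of }A_1\cdots A_r|\le4rk\prod_l\|A_l\|_\infty.\tag{13}
$$

**Lemma 6.** *Let $S=|1-e^{\mathrm i\omega}|^{2q}e^\phi$ with an integer $q\ge0$. If $\phi,F_1,\dots,F_r$ have $C^2$ norms at most $A\ge1$, then*

$$
\big|\mathrm{Tr}([F_1]\cdots[F_r])-n\langle F_1\cdots F_r\rangle\big|\le C_{q,r}A^{2r}.
$$

*Proof.* First let $q=0$, and let $P$ be the orthogonal projection onto $\mathcal P_n$ in $L^2(S\,d\omega/2\pi)$. The operator $(I-P)e^{\mathrm is\omega}P$ has rank at most $|s|$ and norm at most one. Thus

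$$
\|(I-P)FP\|_1\le\sum_s|s||\hat F_s|\le C\|F\|_{C^2}.
$$

It follows that $[F_1]\cdots[F_r]-[F_1\cdots F_r]$ has trace norm at most $CA^r$. Now apply (5) and (12) to $F=F_1\cdots F_r$.

For $q>0$, multiplication by $(1-e^{\mathrm i\omega})^q$ maps $\mathcal P_n\subset L^2(S)$ isometrically onto a subspace of codimension $q$ in $\mathcal P_{n+q}\subset L^2(e^\phi)$. It commutes with multiplication by each $F_l$, so (13) completes the proof. *Q.E.D.*

## APPENDIX B: PROOF OF LEMMA 5

### 1. Definition of the new model

Put

$$
K=7q+6,\qquad K'=K+6q+6,\qquad r=K'+4 .
$$

We shall fix an even integer $\Gamma\ge22$, then a constant $L'$, and finally a large integer $M$. In this appendix, $C$ and $c$ may depend on everything except $M$, $\theta$ and the indices $i,k$. The constants $c_0$ and $C_0$ depend only on $m$. Set

$$
\ell=L'M^{-m},\qquad w=\Gamma^{-4M},\qquad N_i=\Gamma^{M+i},\qquad t_i=-1+i/M\qquad(0\le i\le2M),
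$$

$$
\lambda_i(\theta)=\log(1/w)+M(\tau\theta-t_i).
$$

Since $\log\Gamma>3$, we have $0\le\lambda_i\le5M\log\Gamma$ for $|\theta|\le2$.

Choose smooth even functions with values in $[0,1]$ as follows.

- $\chi$ is supported in $2\le|x|\le5$ and equals one on $3\le|x|\le4$.
- $\tilde\chi$ is supported in $1\le|x|\le6$ and equals one on $2\le|x|\le5$.
- $\zeta$ equals $x^2$ near zero, is positive for $x\ne0$, and equals one for $|x|\ge1$.
- $\beta$ is $2\pi$-periodic. It equals one within distance $\pi w$ of $\pi$, vanishes at distance $2\pi w$ or more from $\pi+2\pi\mathbf Z$, and satisfies $|\beta^{(j)}|\le C_jw^{-j}$.

The first three functions do not depend on $M$, and they are always evaluated at $\omega/\ell$.

The spikes of $\beta(N_i\omega)$ are centered at the odd multiples of $\pi/N_i$. Because $\Gamma$ is even, centers belonging to different $i$ are at distance at least $\pi\Gamma^{-3M}$. The functions $\beta(N_i\omega)$ therefore have disjoint supports. Define

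$$
\check S_\theta=S_\theta\,\zeta\,\Gamma^{-KM\tilde\chi},\qquad
S^*_\theta=\check S_\theta\exp\Big\{\chi\sum_{k=0}^{2M}\lambda_k(\theta)\beta(N_k\omega)\Big\}.
$$

For large $M$, we have $u=0$ on $|\omega|\le6\ell$. The new model is of type $q+1$, with

$$
u^*=u+\tau M\chi\sum_k\beta(N_k\omega),\qquad|u^*|\le M.
$$

### 2. Properties (i) and (ii)

All changes take place in $|\omega|\le6\ell$. On this interval, $S$ and $\check S$ have $C^q$ norms $O(\ell^{2q}(M/\ell)^q)=o(1)$, since $m\ge2$. On the support of $\chi$ we have $S^*\le C\Gamma^{(5-K)M}$, and each differentiation costs a factor of at most $CM\Gamma^{7M}$. The $C^q$ norm of $S^*$ there is $O(M^q\Gamma^{-M})$. This proves (i).

The set where $u^*\ne u$ has measure $O(Mw)$, so $\langle e^{|u|}\rangle$ increases by $O(Mwe^M)=o(1)$. On $|\omega|\le6\ell$,

$$
|\phi^*|+2|u^*|\le C\{M+\log(6\ell/|\omega|)\}.
$$

The increase in the second integral is thus at most $C\ell M^m\sup_{t\ge M}\Psi(t)/t^m=o(1)$. This proves (ii).

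### 3. The averaged model

Take $\mathcal N=\{N_i/2:0\le i\le2M\}$. Given $|\theta|\le1$, choose $i$ with $0\le t_i-\tau\theta<1/M$, and put $n=N_i/2$. We keep $i$ fixed when differentiating in $\theta$. Define

$$
J_\theta(x)=\sum_{k\ge i}\lambda_k(\theta)\beta(\Gamma^{k-i}x),\qquad
b(x)=\sum_{k\ge i}\beta(\Gamma^{k-i}x)\in[0,1],
$$

$$
F_\theta(\omega,x)=\check S_\theta(\omega)e^{\chi J_\theta(x)},\qquad
S^\circ_\theta(\omega)=F_\theta(\omega,N_i\omega),\qquad
\bar S_\theta(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}F_\theta(\omega,x)\,dx .
$$

Thus $S^\circ$ is $S^*$ without the spikes of index $k<i$, and $\bar S$ is its local average.

Let $\nu_\omega$ be the probability measure on the circle with density proportional to $e^{\chi J_\theta}$. Then

$$
\partial_\theta\log\bar S=u+\tau M\chi\,E_{\nu_\omega}b,\qquad
\partial_\theta^2\log\bar S=M^2\chi^2\,\mathrm{Var}_{\nu_\omega}b.\tag{14}
$$

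In particular, $|\bar s^{(j)}|\le M^j$ for $j=1,2$. Where $\chi=1$, the normalizing constant of $\nu_\omega$ satisfies

$$
\frac1{2\pi}\int e^{J_\theta}dx\le1+2\sum_{k\ge i}e^{M(\tau\theta-t_k)}<5 .
$$

The set $\{b=1\}$ contributes at least $we^{\lambda_i}\ge e^{-1}$ to this integral. The set $\{b=0\}$ contributes $1-O(Mw)$. Therefore $\nu_\omega(b=1)\ge1/14$ and $\nu_\omega(b=0)\ge1/6$, which give

$$
E_{\nu_\omega}b\ge1/14,\qquad\mathrm{Var}_{\nu_\omega}b\ge1/84 .
$$

Let $\bar Q$ be the integral corresponding to $Q_n$ for the model $\bar S$. It is $\langle(\partial_\theta\log\bar S)^m\rangle$ in case (I), and $\langle\partial_\theta\log\bar S\;\partial_\theta^2\log\bar S\rangle$ in case (II). By (14), $\tau^m$ times the integrand is nonnegative on the support of $\chi$. In both cases we obtain $\tau^m\bar Q\ge c_0\ell M^m-\langle|u|^m\rangle$.

The functions $\log(\bar S/|1-e^{\mathrm i\omega}|^{2q+2})$, $\bar s^{(1)}$ and $\bar s^{(2)}$ have $C^2$ norms at most $M^C$. Indeed, differentiating an expectation under $\nu_\omega$ produces a covariance with $(\partial_\omega\chi)J_\theta$, which is $O(M/\ell)$. Since $n\ge\Gamma^M/2$, Lemma 6 gives

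$$
\tau^m\bar Q_n\ge c_0L'-\langle|u|^m\rangle-o(1).\tag{15}
$$

### 4. Comparison of quadratic forms

Let $p\in\mathcal P_n$ with $\langle|p|^2\rangle=1$. Then $|p^{(j)}|\le n^{j+1/2}$ for all $j\ge0$. In particular, the interval $|\omega|\le1/n$ carries at most $1/\pi$ of $\langle|p|^2\rangle$. Since $\bar S\ge c\Gamma^{-KM}|\omega|^{2q+2}$ and $n\le\Gamma^{3M}$,

$$
\langle\bar S|p|^2\rangle\ge c\,\Gamma^{-K'M}.\tag{16}
$$

Let $j\in\{0,1,2\}$. We have $\Gamma^{-KM\tilde\chi}e^{\chi J_\theta}\le1$, and the derivatives of its logarithm at fixed $x$ are polynomially bounded in $M$. Hence $|\partial_\omega^r\partial_\theta^jF|\le M^C$.

Expand $\partial_\theta^jF=\sum_{h\in\mathbf Z}F_{j,h}(\omega)e^{\mathrm ihx}$. For $|s|<n=N_i/2$, the $s$-th Fourier coefficient of $\partial_\theta^j(S^\circ-\bar S)$ is

$$
\sum_{h\ne0}\hat F_{j,h}(s-hN_i)=O(M^CN_i^{-r}).
$$

It follows that

$$
|\langle|p|^2\,\partial_\theta^j(S^\circ-\bar S)\rangle|\le M^C\Gamma^{-(r-1)M}.\tag{17}
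$$

The difference $S^*-S^\circ$ is supported on the spikes of index $k<i$ that meet the support of $\chi$. For large $M$, their number is at most $\sum_{k<i}2\ell N_k\le8\ell n/\Gamma$. Let $\mathcal V\subset\mathcal P_n$ consist of the polynomials vanishing to order $r$ at their centers. Then

$$
\operatorname{codim}\mathcal V\le8r\ell n/\Gamma.\tag{18}
$$

For $p\in\mathcal V$, Taylor's formula gives $|p|^2\le Cn(nw)^{2r}\le C\Gamma^{(3-2r)M}$ on these spikes. Also, $|\partial_\theta^j(S^*-S^\circ)|\le CM^2$. Combining these bounds with (16) and (17), we find

$$
|\langle|p|^2\,\partial_\theta^j(S^*-\bar S)\rangle|\le M^C\Gamma^{-3M}\langle\bar S|p|^2\rangle,\qquad p\in\mathcal V,\quad j=0,1,2.\tag{19}
$$

### 5. Property (iii)

For either model, $[s^{(j)}]$ represents the form $\langle|p|^2\partial_\theta^jS\rangle$ relative to the inner product with weight $S$. Its operator norm is at most $M^j$.

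Compress these operators to $\mathcal V$, for each model in its own inner product. By (13) and (18), the two normalized traces change in total by at most $C_0r\ell M^m/\Gamma$. By (19), the two compressed normalized traces differ by $O(M^C\Gamma^{-3M})$. Hence

$$
|Q_n^*-\bar Q_n|\le C_0rL'/\Gamma+o(1).
$$

The number $r$ depends only on $q$. We may thus choose $\Gamma$ with $C_0r/\Gamma\le c_0/2$, and then $L'$ with $c_0L'/2\ge L+\langle|u|^m\rangle+1$. All error terms are uniform in $\theta$ and $i$. For sufficiently large $M$, (15) gives $\tau^mQ_n^*(\theta)\ge L$ for every $|\theta|\le1$, with $n\in\mathcal N$ chosen as above. *Q.E.D.*
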